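\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\title{ECHOES IN SYNCHRONOUS RELAXATION FOR\\
LOW TEMPERATURE ISING SIMULATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lubachevsky and Weiss proposed synchronous relaxation as a rejection-free
parallel algorithm for low temperature Ising simulation. Their guarantee of
order $\log N$ iterations per step on $N$ processors assumes that the
temperature is bounded away from zero. We find the price of dropping that
assumption for the planar model in zero field, with blocks of fixed size and
random initial spins. Matching lower and upper bounds give the number of
iterations in the first unit of simulated time, up to logarithmic factors, as a
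function of $N$ and the temperature. Below a temperature of order $1/\log N$,
this number is of order $N^{1/2}$ if one step is used. It is of order $N^{1/3}$
for the best step sizes, even if they are chosen with knowledge of all the
random numbers. The best speedup over this interval is then $N^{2/3+o(1)}$.
The cause is an \emph{echo}, a false spin flip that neighboring processors keep
passing to each other. At a fixed low temperature, echoes refute the explicit
constant in the Lubachevsky--Weiss iteration bound.
\end{abstract}

\section{Introduction}

In the kinetic Ising model each atom of a lattice carries a spin and attempts to
flip it at random times. At low temperature most attempts fail. The
\emph{$n$-fold way} \cite{BKL75} generates only the successful ones. Its
conservative parallel version \cite{L88,KNR99} loses this advantage along the
boundaries between the regions of different processing elements (PEs).

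Lubachevsky and Weiss \cite{LW} removed the remaining rejections by
\emph{synchronous relaxation}, a method introduced in \cite{EGLW93}. Simulated
time is cut into steps. In each step every PE runs the $n$-fold way repeatedly,
with the same random numbers, against the latest histories of its neighbors,
until nothing changes. They announce that $O(\log N)$ iterations per step
suffice on $N$ PEs, for a speedup of order $N/\log N$. This guarantee assumes
that the temperature is bounded away from zero. Yet low temperature is the
regime for which the algorithm was designed, and in which it is recommended
\cite{L00}. One would like to remove the assumption, if necessary by retuning
the step size.

We determine how much of the guarantee can be kept. Consider the planar model in
zero field, started from independent random spins, with a block of fixed size on
each PE. A \emph{sweep} is the time in which an atom makes one attempt on
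average. Below a temperature of order $1/\log N$, the first step of the size
prescribed in \cite{LW} takes $N^{1/2+o(1)}$ iterations. Shorter steps help, but
every choice of steps spends at least of order $N^{1/3}$ iterations on the first
sweep, and this order is attained. We also find the exponents at all
intermediate temperatures.

The mechanism is simple. At low temperature a PE may have a total flip rate near
zero. If its current exponential random number is almost used up, it then stays
almost used up for a long time, and the PE responds almost at once whenever a
neighbor raises its rate. Two such PEs can sustain a flip that never happened.
The first PE's false flip provokes one in the second. By the time the first is
withdrawn, the second has provoked it again, slightly later. If both remainders
are about $1/k$, the exchange needs about $k$ iterations to cross a unit of
time. Among $N$ PEs there is such a pair with $k$ about $\sqrt N$.

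Errors that outrun their corrections are a familiar danger in optimistic
simulation \cite{F90}. We borrow the word ``echo'' from Lubachevsky, Shwartz and
Weiss \cite{LSW91}, who used it for a self-sustaining sequence of rollbacks in
Time Warp. Our echo does not depend on the speeds of the PEs or the cost of
rollback. For synchronous relaxation itself, Shim and Amar \cite{SA} measured
iteration counts in growth models and fitted them by powers of $\log N$. Liu and
Yin \cite{LY22} analyze a relaxation in which all attempt times, including those
of rejected attempts, are drawn in advance. On a lattice it simulates $T$ sweeps
in $O(T+\log N)$ iterations with high probability at every temperature, because
chains of dependent attempts are that short; see also \cite{FHY21}. Thus the
loss we find is due to the algorithm, in which flip times move between
iterations, and not to the model. We know of no earlier bounds of either kind
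that capture the dependence of this algorithm on temperature.

\section{The Ising model}\label{s:model}

The atoms form a square lattice with periodic boundary conditions. It is divided
into a $\sqrt N\times\sqrt N$ array of $L\times L$ blocks, one for each PE. The
side $L\ge1$ is fixed, $M=L^2$, and $N$ is large. Two PEs are \emph{neighbors}
if their blocks share a side. The initial spins are independent and equally
likely to be $+$ or $-$. This is the usual quench from infinite temperature, and
it gives all PEs the same expected load.

Each atom attempts flips at rate $1$, so a sweep is one unit of time. There is
no external field, and the coupling per bond is $J>0$. We measure temperature by
\[
\eps=\exp(-4J/k_BT_{\rm abs})\in(0,1),
\]
which may depend on $N$. An atom that disagrees with $j$ of its four neighbors
flips at rate $p_j=\min\{1,\eps^{2-j}\}$ under the Metropolis rule, and at rate
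$p_j=\eps^{2-j}/(1+\eps^{2-j})$ under the Glauber rule. Either may be used. We
need only that
\begin{equation}\label{eq:rates}
p_0\le p_1\le\dots\le p_4\le1,\qquad
\frac{\eps^2}2\le p_0\le\eps^2,\qquad
\frac\eps2\le p_1\le\eps,\qquad p_2\ge\frac12 .
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to
line. They depend only on $L$ and, where one is specified, on a failure
probability $\eta$.

\section{Synchronous relaxation for the $n$-fold way}\label{s:alg}

We recall the algorithm of \cite[Section 5]{LW}. PE $i$ owns a list of
independent exponential variables $E_{i,1},E_{i,2},\dots$ of mean $1$. Each
entry is accompanied by an independent uniform variable $V_{i,\nu}$. Let
$\Lambda_i(t)\le M$ be the sum of the flip rates in the block. The $\nu$th flip
occurs when
\[
\int_0^t\Lambda_i(s)\,ds=E_{i,1}+\dots+E_{i,\nu}.
\]
The number $V_{i,\nu}$ selects the atom, with probability proportional to its
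rate just before $t$. It first selects a class of atoms of equal rate, the
classes being scanned in a fixed order, and then a position in the class. The
order within a class may depend in any way on the spins and flips that the PE
has seen in the history it is generating. Note that if an atom is alone in its
class, the values of $V$ that select it depend only on the class sizes.

Running all PEs together in order of time gives the \emph{true history}, which
has the law of the Ising dynamics. The \emph{residual} $R_i(t)$ is the unused
part of the current list entry at time $t$ in this history, taken after any flip
at $t$. Write $R_i'(t)$ for the following entry. The exponential distribution
has no memory, so for fixed $t$:
\begin{quote}
(P) Given the true history through time $t$, the residuals, the later entries
and the unused $V$'s are independent, with their original exponential and
uniform laws.
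\end{quote}

A step simulates an interval $(t_c,t_c+T]$, where $t_c$ is the committed time.
In iteration $k\ge1$ each PE starts from its committed state and residual. It
generates its history on the assumption that its neighbors behave as in
iteration $k-1$. Iteration $0$ is the canonical assumption that nothing flips.
The step ends with the first iteration whose boundary flips are the same as in
the previous one. We call the number of this iteration $g$. For the analysis we
let the iterations continue beyond $g$.

Let $e_i(k)$ be the first time in the step at which the history of PE $i$ in
iteration $k$ differs from the true one, or $\infty$ if there is none. The PE is
\emph{wrong by time $t$} if $e_i(k)\le t$.

\begin{lemma}\label{l:prop}
Let $k\ge1$ and $e=e_i(k)<\infty$. Then $e_j(k-1)<e$ for some neighbor $j$.
Suppose also that $t\ge t_c$ and $e_j(k-1)\ge t$ for all neighbors $j$. Then
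$e>t$, the residual of PE $i$ at time $t$ in iteration $k$ equals $R_i(t)$, and
\[
R_i(t)\le M(e-t).
\]
\end{lemma}

\begin{proof}
The flips and the residual of a PE through any time are determined by its own
random numbers and by its neighbors' flips strictly before that time. This gives
everything but the inequality. At time $e$ either the true run or the tentative
run has a flip. That run has used up $R_i(t)$ since time $t$, at a rate of at
most $M$.
\end{proof}

So the \emph{front} $F_k=\min_ie_i(k)$ increases strictly while it is finite,
and once infinite it stays so. Iteration $g+1$ repeats iteration $g$. Hence
$F_g=\infty$, and the committed history is the true one, whatever steps are
used. Conversely, $F_k=\infty$ implies $g\le k+1$.

\section{Echoes}\label{s:echo}

In this section $\eps\le1/(6M)$. Fix at least $cN$ disjoint $4\times4$ squares
of blocks, called \emph{patches}. An echo takes place among $m=2$ or $m=4$ of
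the four central PEs of a patch. These \emph{participants} form two teams, and
each has one \emph{marked} atom. We first describe a \emph{base state} of the
patch for each kind of echo.

\medskip\noindent
{\bf The pair, $m=2$.}
The teams are $\{A\}$ and $\{B\}$, where $A$ is the left neighbor of $B$. The
marked atoms are the lower right atom of $A$ and the lower left atom of $B$. In
the base state, the rows of the patch below these two blocks are $-$ and all
other spins are $+$.

\medskip\noindent
{\bf The square, $m=4$.}
The teams are the two diagonals $\{A,A'\}$ and $\{B,B'\}$ of the four central
blocks. The marked atoms are the four atoms at their common corner. In the base
state all spins are $+$.

\medskip
In the base state all participants have the same total rate $r$. Turning one
marked atom of the opposite team to $-$ raises a participant's rate to
$r+\Delta_1$. Turning all of them raises it to $r+\Delta$. By \eqref{eq:rates},
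\begin{align*}
\text{pair:}\quad& r=Lp_1+(M-L)p_0\le M\eps, &&
\Delta_1=\Delta=p_2-p_1\ge\tfrac13;\\
\text{square:}\quad& r=Mp_0\le M\eps^2\le\tfrac\eps6, &&
\Delta_1=p_1-p_0\ge\tfrac\eps3,\quad \Delta=p_2-p_0\ge\tfrac13 .
\end{align*}
In each of these raised states the participant's marked atom is alone in its
class. Call a value of $V$ \emph{suitable} if it selects the marked atom in
every raised state. For the pair, the suitable values have measure at least
$1/(2M)$. For the square, the raised states have two possible vectors of class
sizes. For each, the marked atom is selected with probability at least
$p_1/(p_1+Mp_0)\ge3/4$. So the suitable values have measure at least $1/2$.

Let $b$ be the marked atom of $B$. A patch is \emph{primed} if it is in the base
state except that $b$ is $-$. Take an interval $W\subset(0,1/2]$ and numbers
$0<\delta\le1/2$ and $0<\xi\le1$. Put
\[
x_*=r\delta+\xi .
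\]
A patch that is primed at time $0$ has an \emph{echo with parameters
$(W,\delta,\xi)$} if its random numbers satisfy three conditions.
\begin{enumerate}
\item The time $u=E_{B,1}/\Lambda_B(0)$ lies in $W$, and $V_{B,1}$ selects $b$
in the primed state. We call this flip the \emph{trigger}.
\item Put $x_B=E_{B,2}$, and put $x_i=E_{i,1}-\Lambda_i(0)u$ for the other
participants. Every $x_i$ lies in $(r\delta,x_*)$, and the $V$'s accompanying
these $m$ entries are suitable.
\item For each participant, the entry after the one in condition 2 exceeds $M$.
For every other PE of the patch, the first entry exceeds $M$.
\end{enumerate}
In the primed state $b$ has rate at least $1/2$, so $1/2\le\Lambda_B(0)\le M$.
Thus condition 1 has probability at least $c|W|$. Given $u$, the $x_i$ are
independent, with densities at least $e^{-2M-1}$ on $(r\delta,x_*)$. A primed
patch therefore has an echo with probability at least $c|W|\xi^m$. A patch is
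primed with probability $2^{-16M}$, and different patches use independent data.
Hence
\begin{equation}\label{eq:exist}
\Pr(\text{no patch has such an echo})\le\exp(-cN|W|\xi^m).
\end{equation}

The progress of the echo is bounded by the increasing sequence
\[
y_1=\frac{x_*}{r+\Delta_1},\qquad y_{k+1}=y_k+\frac{x_*-ry_k}{r+\Delta}.
\]
It satisfies
\begin{equation}\label{eq:geom}
x_*-ry_k=x_*\,\frac{\Delta_1}{r+\Delta_1}
\Bigl(\frac{\Delta}{r+\Delta}\Bigr)^{k-1},
\end{equation}
and, since each increment is at most $3x_*$,
\begin{equation}\label{eq:lin}
y_k\le3kx_*\quad\text{(pair)},\qquad
y_k\le3(k+\eps^{-1})x_*\quad\text{(square)}.
\end{equation}

\begin{lemma}\label{l:echo}
Suppose that a step $(t_c,t_e]$ contains the trigger time $u$ of an echo and
ends after $g$ iterations. Then $y_g>\min\{\delta,\,t_e-u\}$.
\end{lemma}

\begin{proof}
Put $y=\min\{\delta,t_e-u\}$ and suppose that $y_g\le y$. We look only at times
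up to $u+y\le1$. By condition 3, the other PEs of the patch do not flip in this
period in any iteration. They shield the participants from the rest of the
lattice. Also, apart from the trigger, each participant flips at most once.

Before time $u$ nothing in the patch flips, in the true history or, by
induction, in any iteration. So in every iteration $k\ge1$ the trigger occurs at
time $u$, and the residuals are then the $x_i$. A participant that sees only the
base state after $u$ cannot flip in $(u,u+y]$, because $x_i>r\delta\ge ry$.

We claim that in iteration $k$, for $1\le k\le g$, every member of one team
flips its marked atom in $(u,u+y_k]$, and the other team has no flip in
$(u,u+y]$. The team that flips is that of $A$ for odd $k$ and that of $B$ for
even $k$.

\smallskip\noindent
{\bf First iteration.}
The team of $B$ sees the base state after $u$ and does not flip. The team of $A$
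has not heard of the trigger and still sees $b$ as $-$. Its members run at rate
$r+\Delta_1$ and flip by time $u+y_1$. Their $V$'s are suitable, so they flip
their marked atoms.

\smallskip\noindent
{\bf Later iterations.}
Assume the claim for some $k<g$. In iteration $k+1$, the team that flipped sees
the base state and does not flip. A member of the other team cannot flip until
it sees a raised state. Until it flips, its rate is at least $r$, and after time
$u+y_k$ its rate is $r+\Delta$. Since
\[
ry_k+(r+\Delta)(y_{k+1}-y_k)=x_*>x_i,
\]
it flips by time $u+y_{k+1}$. It does so in a raised state, so it flips its
marked atom. This proves the claim.

\smallskip
The marked atom of $A$ is a boundary atom. Among iterations $0,\dots,g$, it
flips in $(u,u+y]$ in exactly the odd ones. So iterations $g-1$ and $g$ have
different boundary flips, contrary to the definition of $g$.
\end{proof}

Through time $u+\delta$ the true history of the whole patch consists of the
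trigger alone. Every other flip in the proof is false.

\section{The correction of errors}\label{s:upper}

We now bound $g$ from above, in order to show that nothing is much worse than
these two echoes. Fix a step $(t_c,t_c+T]$ with nonrandom ends, and put
$\bar T=\min\{T,1\}$. In this section $\eps\in(0,1)$ and the initial spins are
arbitrary.

Let $I=(s,s+h]$ be a subinterval of the step. PE $i$ is \emph{open} for $I$ if
$R_i(s)\le Mh$. It is \emph{live} if it is open for the whole step. A PE that is
not live has no true or tentative flips in the step, and so is never wrong. An
\emph{$m$-obstacle} for $I$ is a connected set $S$ of $m$ PEs, all open for $I$,
with at least one of the following properties:
\begin{enumerate}
\item[(i)] some PE outside $S$ and adjacent to it is live;
\item[(ii)] some member of $S$ has a true flip in $(t_c,s]$;
\item[(iii)] some member $i$ has $R_i'(s)\le Mh$.
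\end{enumerate}
These properties express the need for a trigger.

\begin{lemma}\label{l:obst}
Let $S$ be a connected set of $m$ PEs that are open for $I=(s,s+h]$. If each
member is wrong by time $s+h$ in some iteration $k\ge1$, which may depend on the
member, then $S$ is an $m$-obstacle for $I$.
\end{lemma}

\begin{proof}
Suppose (i)--(iii) all fail. Let $t_*$ be the time of the first true flip of $S$
in the step, or $\infty$ if there is none. Then $e_i(0)\ge t_*$ on $S$, and the
PEs around $S$ are never wrong. By Lemma~\ref{l:prop} and induction, every
finite $e_i(k)$ with $i\in S$ and $k\ge1$ exceeds $t_*$. So $t_*<s+h$, and
$t_*>s$ because (ii) fails. The member that flips at $t_*$ makes this flip
correctly in every iteration $k\ge1$. Because (iii) fails, its next flip, true
or tentative, is later than $t_*+h$. So it is not wrong by time $s+h$ in any
such iteration, a contradiction.
\end{proof}

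For $m=2$ or $4$, start with the whole step and repeatedly bisect every interval
that has an $m$-obstacle. Call the result the \emph{$m$-partition}, and let
$Z_m$ be its number of intervals.

\begin{lemma}\label{l:bisect}
We have $\Ex Z_m\le1+CT(N\bar T)^{1/m}$ and $g\le2Z_2+1$.
\end{lemma}

\begin{proof}
Fix $I$ and $S$. By (P), each of (i)--(iii) has probability at most $C\bar T$.
These events are determined by the true history through time $s$, the residuals
$R_j(s)$ with $j\notin S$, and the entries $R_i'(s)$. By (P) again, they are
independent of the event that all members of $S$ are open, which has probability
at most $(Mh)^m$. There are at most $CN$ sets $S$. So $I$ has an $m$-obstacle
with probability at most $CN\bar Th^m$. Each bisection adds one interval.
Writing $x=T(N\bar T)^{1/m}$, we get
\[
\Ex Z_m\le1+\sum_{l\ge0}2^l\min\{1,\,Cx^m2^{-lm}\}\le1+Cx .
\]

Now let $I=(s,s+h]$ belong to the $2$-partition, and suppose $F_k\ge s$. If a PE
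were wrong by time $s+h$ in iteration $k+2$, one of its neighbors would be wrong
by then in iteration $k+1$. Both would be open for $I$, by Lemma~\ref{l:prop}
with $t=s$. By Lemma~\ref{l:obst} they would form a $2$-obstacle, and $I$ has
none. So $F_{k+2}>s+h$. The front thus crosses the step in at most $2Z_2$
iterations.
\end{proof}

So far we have used nothing about the rates except $\Lambda_i\le M$. The next
lemma brings in the temperature. Its proof starts with the classical
decomposition of a short time interval into percolation clusters \cite{H72}.

\begin{lemma}\label{l:temp}
Let $T\le\log N$. With probability at least $1-N^{-2}$,
\[
g\le C(1+T)\,\eps^{-2}\log^3N
\qquad\text{and}\qquad
g\le C(1+T)\,\eps^{-1}\log^3N+3Z_4 .
\]
\end{lemma}

\begin{proof}
Cut the step into at most $32MT+1$ equal \emph{slabs} of length at most
$1/(32M)$. A \emph{cluster} is a connected component of the PEs open for a slab.
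By (P), PEs are open independently with probability at most $1/32$. There are at
most $N16^j$ connected sets of $j$ PEs. So a slab has a cluster of size $j$ or
more with probability at most $N2^{-j}$. The number of true flips of one PE in a
slab is dominated by a Poisson variable of mean $1/32$.

Put $\omega=N^{-4}$, and call the times $t_c,t_c+\omega,\dots$ up to $t_c+T$
\emph{grid points}. At a given grid point, the probability that some two
neighbors both have residual at most $2M\omega$ is at most $8NM^2\omega^2$. By
union bounds, outside an event of probability $N^{-2}$:
\begin{enumerate}
\item[(a)] every cluster has at most $C\log^2N$ true flips in its slab;
\item[(b)] at no grid point do two neighbors both have residual at most
$2M\omega$.
\end{enumerate}
Assume (a) and (b) from now on.

\smallskip\noindent
{\bf The front of a cluster.}
Fix a slab $(\sigma,\sigma']$ and suppose $F_{k_0}\ge\sigma$. A PE that is not
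open has no true flip in the slab. By Lemma~\ref{l:prop}, it is not wrong by
time $\sigma'$ in any iteration $k>k_0$. Fix a cluster, and for $k>k_0$ let
$v_k$ be the minimum of $e_i(k)$ over its members. If a member is wrong by time
$\sigma'$ in iteration $k+1$, then some neighbor was wrong earlier in iteration
$k$, and every such neighbor is a member. So $v_k$ increases until it exceeds
$\sigma'$, and then stays above $\sigma'$. Moreover, in all iterations after
$k$, Lemma~\ref{l:prop} applies to every member with any
$t\in[t_c,\min\{v_k,\sigma'\}]$.

The true flips of the cluster cut the slab into at most $C\log^2N$
\emph{epochs}. Fix an epoch, with ends $\tau<\tau'$. Between these times the
true spins in and around the cluster are constant, and member $i$ has a constant
true rate $\Lambda_i$. We count the iterations needed to get from $v_k\ge\tau$
to $v_k>\tau'$.

\smallskip\noindent
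{\bf Leaving an epoch.}
If $v_k\ge\tau'-\omega$, then $v_{k+2}>\tau'$. Otherwise two adjacent members
would be wrong by time $\tau'$, in iterations $k+1$ and $k+2$ respectively.
Apply Lemma~\ref{l:prop} at the last grid point not after
$\max\{t_c,\tau'-\omega\}$. Both residuals there are at most $2M\omega$,
contrary to (b).

\smallskip\noindent
{\bf Crossing an epoch: the first bound.}
Let $t=v_k\in[\tau,\tau')$. Suppose a member $i$ has $e=e_i(k')<\tau'$ for some
$k'>k$. It has no true flip in $(t,\tau')$, so $R_i(t)\ge\Lambda_i(\tau'-t)$,
and its error at time $e$ is a false flip. If its tentative rate on $(t,e)$ is
at most $\Lambda'$, it follows that
\begin{equation}\label{eq:ratio}
e-t\ge\frac{\Lambda_i}{\Lambda'}\,(\tau'-t).
\end{equation}
We always have $\Lambda_i\ge Mp_0$ and may take $\Lambda'=M$. Hence
$\tau'-v_{k+1}\le(1-p_0)(\tau'-v_k)$. The distance to $\tau'$ falls to $\omega$
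within $C\eps^{-2}\log N$ iterations. All clusters of a slab advance
simultaneously. Summing over the epochs of a cluster and then over slabs gives
the first bound.

\smallskip\noindent
{\bf Crossing an epoch: the second bound.}
With $t$, $i$, $k'$ and $e$ as above, put
\[
w=t+\frac{\eps}{2M}(\tau'-t)
\]
and suppose $e<w$. We show that at least \emph{two} neighbors $j$ have
$e_j(k'-1)<e$. By \eqref{eq:ratio} with $\Lambda'=M$, we have
$\Lambda_i<\eps/2\le p_1$. So in the true state every atom of the block agrees
with all its neighbors. An atom has at most one neighbor in any given other
block. If only one neighboring PE were wrong before time $e$, we could therefore
take $\Lambda'=Mp_1$. Then \eqref{eq:ratio} and $p_0/p_1\ge\eps/2$ would give
$e\ge w$, a contradiction.

Now suppose $v_{k+3}<w$. Some member $i$ is wrong by time $v_{k+3}$ in iteration
$k+3$. Two of its neighbors $j,j'$ are wrong earlier in iteration $k+2$. Some
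neighbor $j''\ne i$ of $j$ is wrong earlier still in iteration $k+1$. The array
of PEs has no triangles, so these four members are distinct. Let $(s,s+h]$ be
the interval of the $4$-partition with $s\le t<s+h$. If $v_{k+3}\le s+h$, all
four are open for it by Lemma~\ref{l:prop}, and they form a $4$-obstacle by
Lemma~\ref{l:obst}. This is impossible, so $t<s+h<v_{k+3}$.

Thus three iterations either multiply $\tau'-v_k$ by at most $1-\eps/(2M)$, or
carry $v_k$ past a point of the $4$-partition inside the epoch. The former
happens at most $C\eps^{-1}\log N$ times before $v_k\ge\tau'-\omega$. So every
cluster crosses the slab within $C\eps^{-1}\log^3N$ iterations, plus three for
each partition point in the slab. Summing over slabs gives the second bound.
\end{proof}

\section{Efficiency}\label{s:eff}

We can now match the bounds. The assumptions are those of
Sections~\ref{s:model} and~\ref{s:alg}: zero field, fixed block side $L$, random
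initial spins, and residuals carried from step to step. Define
\begin{align*}
\Phi&=\min\bigl\{N^{1/2},\ \eps^{-2},\ \eps^{-1}+N^{1/4}\bigr\},\\
\Psi&=\min\bigl\{N^{1/3},\ \eps^{-2},\ \eps^{-1}+(N/\eps)^{1/5}\bigr\}.
\end{align*}
In Theorems~\ref{t:step} and~\ref{t:sweep} we fix $\eta>0$ and let $N$ exceed a
constant depending on $L$ and $\eta$. The results are uniform in
$\eps\in(0,1)$. For $\eps>1/(6M)$ both $\Phi$ and $\Psi$ are bounded, so in
proving the lower bounds we may assume $\eps\le1/(6M)$.

\begin{theorem}\label{t:step}
Let the first step have length $T$, where $1\le T\le\log N$. With probability at
least $1-\eta$,
\[
c\,\Phi\le g\le CT\min\{\Phi\log^3N,\ N^{1/2}\}.
\]
\end{theorem}

In particular, $g$ is of exact order $\sqrt N$ when $T=1$ and
$\eps\le N^{-1/2}$, that is, when $k_BT_{\rm abs}\le8J/\log N$. The theorem also
covers the step prescribed in \cite{LW}, which is $\log N$ divided by the size
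of a block's boundary.

\begin{proof}
The upper bound follows from Lemmas~\ref{l:bisect} and~\ref{l:temp} and Markov's
inequality. For the lower bound take $W=(0,1/2]$, $\delta=1/2$ and
$\xi=zN^{-1/m}$, where $z$ is a large constant. By \eqref{eq:exist}, echoes of
both kinds exist with probability at least $1-\eta/2$. Lemma~\ref{l:echo} gives
$y_g>1/2$ for each. By \eqref{eq:lin}, the pair and the square yield
\[
g\ge c\min\{\eps^{-1},N^{1/2}\},\qquad
g+\eps^{-1}\ge c\min\{\eps^{-2},N^{1/4}\}.
\]
If $\eps^{-1}\ge N^{1/2}$, the first inequality suffices. Otherwise it gives
$\eps^{-1}\le Cg$, and then
$\Phi\le\eps^{-1}+\min\{\eps^{-2},N^{1/4}\}\le Cg$.
\end{proof}

At a fixed temperature the echo gains a logarithmic factor, and it is present in
later steps as well.

\begin{theorem}\label{t:fixed}
Fix $\eps\le1/(6M)$, and let all steps have the same length $T\ge1$. In any
given step,
\[
g\ge\frac{\log N}{16M\eps^2}
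\]
with probability tending to $1$ as $N\to\infty$, uniformly in $T$ and in the
step.
\end{theorem}

\begin{proof}
We first check that, with probability tending to $1$, a fraction of the patches
depending only on $L$ and $\eps$ is primed for the square at time $t_c$. This is
clear if $t_c=0$. Otherwise $t_c\ge1$. The law of the true history can be
realized with three independent Poisson clocks per atom. Two have rate $p_0$ and
set the spin to $+$ and to $-$. The third has rate $1$ and flips the spin with
probability $p_j-p_0$. A patch is primed if, during $(t_c-1,t_c]$, each of its
atoms receives a ring of the clock that sets the desired spin and no ring of the
other two. These events are independent for different patches and have a fixed
positive probability.

By (P), Section~\ref{s:echo} applies with $t_c$ as the origin of time. Take
$W=(0,1/2]$, $\delta=1/2$ and $\xi=N^{-1/5}$. The primed patches have echoes
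independently, each with probability at least $cN^{-4/5}$. So there is an echo
with probability tending to $1$. Then $y_g>\delta$ by Lemma~\ref{l:echo}, and
\eqref{eq:geom} gives
\[
N^{-1/5}=x_*-r\delta>x_*-ry_g\ge\frac r4\,e^{-3rg}.
\]
Since $r$ is fixed and $r\le M\eps^2$, the bound follows for large $N$.
\end{proof}

Theorem 2 of \cite{LW} asserts a bound that implies $\Ex g\le2eK\log N+1$ when a
PE has on average $\log N$ events per iteration. There $e$ is Euler's number and
$K$ counts the PEs within distance two of a given PE, so $K=13$ here. Such steps
have $T\ge1$ for large $N$. Theorem~\ref{t:fixed} shows that this bound is false
at every sufficiently low fixed temperature. We do not contradict the order
$\log N$ at fixed temperature, but its coefficient must grow at least as
$\exp(8J/k_BT_{\rm abs})$.

Finally we let the steps be chosen freely. A \emph{schedule} is a sequence of
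consecutive steps covering the first sweep $(0,1]$. Let $\Gamma$ be its total
number of iterations.

\begin{theorem}\label{t:sweep}
With probability at least $1-\eta$, all schedules simultaneously satisfy
\[
\Gamma\ge c\,\Psi .
\]
There is a schedule of equal steps, depending only on $N$ and $\eps$, for which
with probability at least $1-\eta$
\[
\Gamma\le C\min\{\Psi\log^3N,\ N^{1/3}\}.
\]
In particular, the best value of $\Gamma$ is of exact order $N^{1/3}$ when
$\eps\le N^{-1/3}$.
\end{theorem}

\begin{proof}
{\bf Upper bound.}
Use $q$ steps of length $1/q$. For $q=\lceil N^{1/3}\rceil$,
Lemma~\ref{l:bisect} gives $\Ex\Gamma\le3q+C(N/q)^{1/2}\le CN^{1/3}$. For $q=1$,
Lemma~\ref{l:temp} gives $\Gamma\le C\eps^{-2}\log^3N$ with probability at least
$1-N^{-2}$. For $q=\lceil(N\eps^4)^{1/5}\rceil$, it gives
\[
\Gamma\le Cq\eps^{-1}\log^3N+3\sum Z_4
\]
with probability at least $1-1/N$, the sum being over the steps. Here
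$q/\eps\le\eps^{-1}+(N/\eps)^{1/5}$ and
\[
\Ex\sum Z_4\le q+C(N/q)^{1/4}\le q+C(N/\eps)^{1/5}.
\]
Take the best of the three choices and apply Markov's inequality.

\smallskip\noindent
{\bf Lower bound: placing the echoes.}
Put $q=\lfloor\gamma\Psi\rfloor$, where $\gamma\le1/2$ is a small constant. We
may assume $q\ge1$, since $\Gamma\ge1$. Divide $(0,1/4]$ into $q$ equal
\emph{cells}, and put
\[
\ell=\tfrac14\min\{1,\,1/(q\eps)\}\ge1/(4q).
\]
Call a cell \emph{good} if both of the following hold.
\begin{itemize}
\item Some patch has a pair echo with $W$ equal to the cell, $\delta=\ell$ and
$\xi=1/q$.
\item If $q\eps>1$, some patch has a square echo with $W$ equal to the interval
of length $\ell$ just after the cell, $\delta=1/2$ and $\xi=1/q$.
\end{itemize}
For both echoes $x_*\le(M+1)/q$, because $\eps\ell\le1/q$ and $\eps^2\le1/q$.

By \eqref{eq:exist}, the first condition fails with probability at most
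$\exp(-cN/q^3)\le\exp(-c\gamma^{-3})$. If $q\eps>1$, then
$q\le\gamma q+\gamma(N/\eps)^{1/5}$, so $q\le2\gamma(N/\eps)^{1/5}$. The second
condition then fails with probability at most
$\exp(-cN/(\eps q^5))\le\exp(-c\gamma^{-5})$. In these estimates $c$ depends
only on $L$. Choose $\gamma$ so that each cell is good with probability at least
$1-\eta/2$. By Markov's inequality, at least $q/2$ cells are good with
probability at least $1-\eta$. This event does not involve the schedule.

\smallskip\noindent
{\bf Lower bound: charging the steps.}
Take any schedule with $\Gamma<\infty$ and any good cell. Let $u$ be the trigger
time of its pair echo. Suppose the step containing $u$ ends at time $t_e$ and
takes $g$ iterations. We claim that
\begin{equation}\label{eq:charge}
g\ge cq\qquad\text{or}\qquad t_e-u\le Cg/q .
\end{equation}
Lemma~\ref{l:echo} and \eqref{eq:lin} give $\min\{\ell,t_e-u\}\le Cg/q$. This
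proves the claim if $t_e-u\le2\ell$. Otherwise $\ell\le Cg/q$. If $q\eps\le1$,
then $\ell=1/4$ and $g\ge cq$. If $q\eps>1$, the trigger time $u'$ of the square
echo lies in $(u,u+2\ell]$, and hence in the same step. Lemma~\ref{l:echo} and
\eqref{eq:lin} now give
\[
\min\{1/2,\,t_e-u'\}\le C(g+\eps^{-1})/q=C(g/q+4\ell)\le Cg/q .
\]
As $u'-u\le2\ell\le Cg/q$, this proves \eqref{eq:charge}.

If the first alternative holds for some good cell, then $\Gamma\ge cq$.
Otherwise every good cell meets the interval $[t_e-Cg/q,\,t_e]$ of some step.
Such an interval meets at most $4Cg+2\le(4C+2)g$ cells. Summing over the steps
gives $q/2\le(4C+2)\Gamma$. In both cases $\Gamma\ge c\Psi$.
\end{proof}

For $\eps=N^{-\alpha}$, Theorems~\ref{t:step} and~\ref{t:sweep} give the
following exponents of $N$.
\[
\begin{array}{l|cccccc}
\text{range of }\alpha&(0,\frac19]&[\frac19,\frac18]&[\frac18,\frac14]&
[\frac14,\frac13]&[\frac13,\frac12]&[\frac12,\infty)\\[2pt]\hline
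g\text{, first step of \cite{LW}}&2\alpha&2\alpha&1/4&\alpha&\alpha&1/2\\
\Gamma\text{, best schedule}&2\alpha&(1+\alpha)/5&(1+\alpha)/5&\alpha&1/3&1/3
\end{array}
\]

These are also the exponents of the running time. An iteration takes at least
constant time. On the machine of \cite{LW} it takes $O(f+\log N)$, where $f$ is
the largest number of flips generated by one PE. In any iteration a PE uses up
at most $MT$ of its list. So for the steps in our upper bounds $f=O(\log N)$ in
all iterations, with high probability. The first sweep contains of order $N$
true flips, since rates are bounded and each patch independently has a trigger
with probability at least $c$. The serial $n$-fold way therefore takes time of
order $N$. For $\eps\le N^{-1/2}$, the speedup over the first step of \cite{LW}
is $N^{1/2+o(1)}$. For $\eps\le N^{-1/3}$, the best speedup over the first sweep
is $N^{2/3+o(1)}$.

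An alternative in \cite{LW} is to draw fresh random numbers at each step. This
does not affect Theorems~\ref{t:step} and~\ref{t:fixed}. Suppose that each step
length is a function of the committed history. By (P), applied at the successive
committed times, each step then has the same conditional law in the two
versions. So the bound $\Ex\Gamma\ge c\Psi$ holds for this alternative as well.

Our constants deteriorate exponentially with $M$, and we make no claim for
blocks that grow with $N$. The polynomial lower bounds concern the start of a
quench. They bound the running time of every longer simulation from below, but
we have not determined its average cost per sweep.

\begin{thebibliography}{EGLW93}

\bibitem[BKL75]{BKL75}
A.~B. Bortz, M.~H. Kalos and J.~L. Lebowitz,
A new algorithm for Monte Carlo simulation of Ising spin systems,
\emph{J. Comput. Phys.} 17 (1975), 10--18.

\bibitem[EGLW93]{EGLW93}
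S.~G. Eick, A.~G. Greenberg, B.~D. Lubachevsky and A.~Weiss,
Synchronous relaxation for parallel simulations with applications to
circuit-switched networks,
\emph{ACM Trans. Model. Comput. Simul.} 3 (1993), 287--314.

\bibitem[FHY21]{FHY21}
W.~Feng, T.~P. Hayes and Y.~Yin,
Distributed Metropolis sampler with optimal parallelism,
\emph{Proc. SODA}, 2021.

\bibitem[F90]{F90}
R.~M. Fujimoto,
Parallel discrete event simulation,
\emph{Comm. ACM} 33(10) (1990), 30--53.

\bibitem[H72]{H72}
T.~E. Harris,
Nearest-neighbor Markov interaction processes on multidimensional lattices,
\emph{Adv. Math.} 9 (1972), 66--89.

\bibitem[KNR99]{KNR99}
G.~Korniss, M.~A. Novotny and P.~A. Rikvold,
Parallelization of a dynamic Monte Carlo algorithm: a partially rejection-free
conservative approach,
\emph{J. Comput. Phys.} 153 (1999), 488--508.

\bibitem[LY22]{LY22}
H.~Liu and Y.~Yin,
Simple parallel algorithms for single-site dynamics,
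\emph{Proc. STOC}, 2022; arXiv:2111.04044.

\bibitem[L88]{L88}
B.~D. Lubachevsky,
Efficient parallel simulations of dynamic Ising spin systems,
\emph{J. Comput. Phys.} 75 (1988), 103--122.

\bibitem[L04]{L00}
B.~D. Lubachevsky,
Fast simulation of multicomponent dynamic systems,
arXiv:cs/0405077.

\bibitem[LSW91]{LSW91}
B.~D. Lubachevsky, A.~Shwartz and A.~Weiss,
An analysis of rollback-based simulation,
\emph{ACM Trans. Model. Comput. Simul.} 1 (1991), 154--193.

\bibitem[LW04]{LW}
B.~Lubachevsky and A.~Weiss,
Synchronous relaxation for parallel Ising spin simulations,
arXiv:cs/0405053.

\bibitem[SA04]{SA}
Y.~Shim and J.~G. Amar,
Synchronous relaxation algorithm for parallel kinetic Monte Carlo,
arXiv:cond-mat/0406540.

\end{thebibliography}
\end{document}
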